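\documentclass[11pt]{article}

\usepackage{fullpage}
\usepackage{amssymb, amsmath, amsthm}
\usepackage{bm}
\usepackage{enumerate}
\usepackage{booktabs}

\theoremstyle{plain}
\newtheorem{theo}{Theorem}
\newtheorem{lemm}{Lemma}

\def\x{\bm{x}}
\def\y{\bm{y}}
\def\f{\bm{f}}
\def\D{\bm{D}}
\def\Lb{\bm{L}}
\def\Y{\bm{Y}}
\def\one{\bm{1}}
\def\EC{\mathcal{E}}
\def\IC{\mathcal{I}}
\def\NC{\mathcal{N}}
\def\Real{\mathbb{R}}
\def\val{\mathrm{val}}
\def\Ein{\EC_{\mathrm{in}}}
\def\Eout{\EC_{\mathrm{out}}}

\title{Error-Free Clustering of Well-Clustered Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
On a well-clustered graph, spectral clustering returns a partition close to an optimal one.
The known guarantees say that few nodes are misplaced,
but they do not identify any node that is placed correctly.
We ask whether such nodes can be found.
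Let $\Upsilon$ be the ratio of the $(k+1)$th smallest eigenvalue of the normalized Laplacian
to the $k$-way conductance.
For $\Upsilon = \Omega(1/\epsilon)$, we give a polynomial-time algorithm that labels
all but a $(2+\epsilon)/\Upsilon$ fraction of each optimal cluster and makes no mistakes.
The number and the sizes of the clusters are arbitrary,
and the constant $2$ cannot be lowered unless $\mathrm{P} = \mathrm{NP}$.
We also determine, up to an additive constant, how far the gap $\Psi$ of Kolev and Mehlhorn (2016)
must exceed $\Upsilon$ for a whole optimal partition to be found with certainty.
For two clusters, the threshold is exactly $\Psi = \Upsilon + 2$.
\end{abstract}

\section{Introduction}

Spectral clustering divides the nodes of a graph into $k$ groups.
It embeds the nodes in $\Real^k$ by means of eigenvectors of a Laplacian,
usually with the map of Shi and Malik \cite{Shi00} or that of Ng et al.\ \cite{Ng02},
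and then clusters the resulting points.
The aim is to approach a partition whose groups all have low conductance.

Peng et al.\ \cite{Pen17} showed that this aim is met when $\Upsilon = \lambda_{k+1}/\phi_k(G)$ is large.
Here, $\phi_k(G)$ is the $k$-way conductance of the graph $G$,
and $\lambda_{k+1}$ is the $(k+1)$th smallest eigenvalue of its normalized Laplacian.
Kolev and Mehlhorn \cite{Kol16} refined the target.
Among the partitions that attain $\phi_k(G)$, they took one with the least average conductance $\bar{\phi}_k(G)$,
and they worked with $\Psi = \lambda_{k+1}/\bar{\phi}_k(G)$.
Mizutani \cite{Miz19} proved that, if $\Psi = \Omega(k)$,
each cluster of this partition is recovered up to an $O(k/\Psi)$ fraction of its volume.
Guarantees that need only $\Upsilon = \Omega(1)$ were given by Sinop \cite{Sin16}, with a different rounding method,
and by Macgregor and Sun \cite{Mac22}, for clusters of almost equal volume.

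All of these results bound the amount of error and leave its location open.
Any particular node may be among the misplaced ones.
This leads to the following question.
\begin{quote}
 \emph{Under the gap assumption alone, can we efficiently find nodes whose place in the optimal partition is certain?}
\end{quote}
The optimal partition is NP-hard to find however large the constant in the gap assumption is, as we will show.
Moreover, the place of a node can depend on a difference of one edge in a very large cut,
which is far below the accuracy of the guarantees above.

We make three contributions.
First, we answer the question affirmatively.
Under a constant gap, we label all but about a $2/\Upsilon$ fraction of every cluster without a mistake
(Theorem \ref{Theo: Main}).
Second, we use the labels to compute an optimal partition exactly when $\Psi$ is sufficiently larger than $\Upsilon$
(Theorem \ref{Theo: Exact}).
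For $k=2$, this finds the minimum conductance cut of a well-clustered graph
unless that cut is very nearly a bisection.
Third, we prove matching hardness results (Theorem \ref{Theo: Hardness}).

Section \ref{Sec: Preliminaries} fixes the notation,
and Section \ref{Sec: Overview} reviews well-clustered graphs and the spectral algorithms we start from.
Section \ref{Sec: Results} states the results, compares them with earlier work,
and derives Theorem \ref{Theo: Main} from two theorems about sets that we call cores.
These two theorems are proved in Section \ref{Sec: Cores}.
Sections \ref{Sec: Exact} and \ref{Sec: Hardness} prove Theorems \ref{Theo: Exact} and \ref{Theo: Hardness}.

\section{Preliminaries} \label{Sec: Preliminaries}

A graph $G = (V,E)$ is simple, undirected and unweighted, and it has $n$ nodes, none of them isolated.
We write $d_v$ for the degree of node $v$ and $E(S,T)$ for the set of edges between disjoint sets $S$ and $T$.
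For $S \subseteq V$, let
\begin{align*}
 \mu(S) = \sum_{v \in S} d_v, \qquad \partial(S) = |E(S, V \setminus S)|, \qquad \phi(S) = \frac{\partial(S)}{\mu(S)}.
\end{align*}
We call $\mu(S)$ the {\it volume} of $S$ and, for nonempty $S$, we call $\phi(S)$ its {\it conductance}.
A {\it $k$-way partition} consists of $k$ disjoint nonempty sets that cover $V$.
The following standard inequalities hold for all $P, Q \subseteq V$:
\begin{align}
 \partial(P \cap Q) + \partial(P \cup Q) & \le \partial(P) + \partial(Q), \label{Exp: Submodular} \\
 \partial(P \setminus Q) + \partial(Q \setminus P) & \le \partial(P) + \partial(Q). \label{Exp: Posimodular}
\end{align}

Let $\D$ be the degree matrix and $\Lb$ the Laplacian of $G$.
The normalized Laplacian $\D^{-1/2} \Lb \D^{-1/2}$ has eigenvalues $\lambda_1 \le \cdots \le \lambda_n$
and orthonormal eigenvectors $\f_1, \ldots, \f_n$.
For $\x \in \Real^V$, put
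\begin{align*}
 \EC(\x) = \sum_{\{u,v\} \in E} (x_u - x_v)^2 \quad \mbox{and} \quad \|\x\|_D^2 = \sum_{v \in V} d_v x_v^2 .
\end{align*}
By the Courant--Fischer theorem, every $j$-dimensional subspace contains a nonzero $\x$
with $\EC(\x) \ge \lambda_j \|\x\|_D^2$.
We write $\one_S$ for the indicator of $S$.
If $U_1, \ldots, U_k$ are disjoint, the inequality $(a-b)^2 \le 2a^2 + 2b^2$ gives
\begin{align} \label{Exp: Step functions}
 \EC(c_1 \one_{U_1} + \cdots + c_k \one_{U_k}) \le 2 \sum_{j=1}^{k} c_j^2 \, \partial(U_j).
\end{align}

\section{Overview of Well-Clustered Graphs and Spectral Algorithms} \label{Sec: Overview}

\subsection{Well-Clustered Graphs}

Let $2 \le k < n$.
The {\it $k$-way conductance} $\phi_k(G)$ is the least value of $\max_i \phi(S_i)$
over the $k$-way partitions $\{S_1, \ldots, S_k\}$.
A partition that attains it is {\it $\phi_k(G)$-optimal}.
The least value of $\frac{1}{k} \sum_i \phi(S_i)$ over the $\phi_k(G)$-optimal partitions is denoted by $\bar{\phi}_k(G)$,
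and a $\phi_k(G)$-optimal partition that attains it is {\it $\bar{\phi}_k(G)$-optimal}.
We assume $\phi_k(G) > 0$, since otherwise the connected components solve the problem.
We abbreviate $\lambda_{k+1}$ to $\lambda$ and set
\begin{align*}
 \Upsilon = \frac{\lambda}{\phi_k(G)} \quad \mbox{and} \quad \Psi = \frac{\lambda}{\bar{\phi}_k(G)}.
\end{align*}
Then $\Upsilon \le \Psi \le k \Upsilon$.
In particular, the assumption $\Psi = \Omega(k)$ of \cite{Miz19} implies $\Upsilon = \Omega(1)$.

For $k=2$, the difference between the two gaps measures imbalance.
Let the clusters of a $\bar{\phi}_2(G)$-optimal partition have volumes $s \mu(V)$ and $(1-s) \mu(V)$ with $s \le 1/2$,
and let $\beta = (1-s)/s$.
The two clusters have the same boundary, so $\bar{\phi}_2(G) = \phi_2(G)/(2-2s)$. Hence,
\begin{align} \label{Exp: Difference of gaps}
 \Psi - \Upsilon = (1-2s) \Upsilon = \frac{\beta - 1}{\beta + 1} \Upsilon.
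\end{align}

We will mostly use the gap in the following form:
a set that misses a good part of every cluster has high conductance.

\begin{lemm} \label{Lemm: Expansion}
 Let $U_1, \ldots, U_k$ be disjoint nonempty sets of conductance at most $\theta$, and let $0 \le q < 1$.
 If $\mu(X \cap U_j) \le q \mu(U_j)$ for every $j$, then
 \begin{align*}
  \partial(X) \ge \bigl( (1 - \sqrt{q}) \lambda - 2\theta \bigr) \mu(X).
 \end{align*}
\end{lemm}
\begin{proof}
 We may assume $X \neq \emptyset$.
 Let $\y = \sum_j c_j \one_{U_j}$ and $\x = c \one_X$.
 By the Cauchy--Schwarz inequality,
 \begin{align*}
  \Bigl| \sum_{v} d_v x_v y_v \Bigr|
  \le \|\x\|_D \Bigl( \sum_j c_j^2 \mu(X \cap U_j) \Bigr)^{1/2} \le \sqrt{q} \, \|\x\|_D \|\y\|_D .
 \end{align*}
 Thus, $\|\x + \y\|_D^2 \ge (1 - \sqrt{q}) (\|\x\|_D^2 + \|\y\|_D^2)$,
 and the vectors $\x + \y$ form a subspace of dimension $k+1$.
 Since $\sqrt{\EC}$ is a seminorm, (\ref{Exp: Step functions}) gives
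 \begin{align*}
  \EC(\x + \y) \le \bigl( \sqrt{\phi(X)} \, \|\x\|_D + \sqrt{2\theta} \, \|\y\|_D \bigr)^2
  \le (\phi(X) + 2\theta) (\|\x\|_D^2 + \|\y\|_D^2).
 \end{align*}
 The Courant--Fischer theorem now yields $(1 - \sqrt{q}) \lambda \le \phi(X) + 2\theta$.
\end{proof}

\subsection{Spectral Algorithms}

We say that disjoint sets $A_1, \ldots, A_k$ {\it approximate} a partition $\{S_1, \ldots, S_k\}$
if, with a suitable numbering of the latter,
\begin{align} \label{Exp: Approximation}
 \mu(A_i \triangle S_i) \le \frac{1}{64} \mu(S_i) \quad \mbox{for } i = 1, \ldots, k.
\end{align}
This is all we need from a spectral algorithm.
Let $\Y$ be the $k \times \mu(V)$ matrix that has, for each node $v$, $d_v$ columns equal to
the Shi--Malik point $d_v^{-1/2} (\f_1(v), \ldots, \f_k(v))^\top$.
Theorem 1(a) of \cite{Miz19} shows that an $\alpha$-approximate $k$-means clustering of these columns,
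which keeps the copies of each node together,
approximates the $\bar{\phi}_k(G)$-optimal partitions when $\Psi/(k\alpha)$ is large enough.
Sinop's rounding method does so under a weaker assumption.

\begin{lemm}[from Sinop \cite{Sin16}] \label{Lemm: Start}
 There are an absolute constant $C \ge 1000$ and a polynomial-time algorithm that, given $G$ and $k$,
 returns disjoint sets approximating every $k$-way partition whose parts all have conductance at most $\lambda/C$.
\end{lemm}
\begin{proof}
 Theorem 3.2 and Proposition 2.6 in the arXiv version of \cite{Sin16} state the following.
 Given a matrix $\Y$ with $k$ orthonormal rows,
 one can find in polynomial time disjoint sets $\hat{T}_1, \ldots, \hat{T}_k$ of column indices with this property.
 If $T_1, \ldots, T_k$ are disjoint nonempty sets of column indices,
 and every unit vector in the row space of $\Y$ is within distance $\sqrt{\eta}$ of the span of their indicators,
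 then, after renumbering, $|\hat{T}_i \triangle T_i| = O(\sqrt{\eta}) \, |\hat{T}_i \cup T_i|$ for all $i$.

 Apply this to the matrix $\Y$ above, and let $T_i$ consist of the copies of the nodes of $S_i$.
 Repeating the $v$th entry of a vector $d_v$ times turns $\|\cdot\|_D$ into the Euclidean norm.
 It takes $\D^{-1/2} \f_1, \ldots, \D^{-1/2} \f_k$ to the rows of $\Y$, and $\one_{S_i}$ to $\one_{T_i}$.
 By (\ref{Exp: Step functions}), a vector $\x$ in the span of the $\one_{S_i}$ has squared $D$-distance
 at most $\EC(\x)/\lambda \le (2/C) \|\x\|_D^2$ from the span of $\D^{-1/2} \f_1, \ldots, \D^{-1/2} \f_k$.
 The two spans have equal dimension, so the same bound holds with their roles exchanged.
 We may therefore take $\eta = 2/C$.

 Let $A_i$ consist of the nodes with more than half of their copies in $\hat{T}_i$.
 These sets are disjoint and satisfy $\mu(A_i \triangle S_i) \le 2 |\hat{T}_i \triangle T_i|$.
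 This gives (\ref{Exp: Approximation}) if $C$ is large enough.
\end{proof}

From now on, $C$ denotes the constant of Lemma \ref{Lemm: Start}.

\section{Error-Free Clustering} \label{Sec: Results}

Our main result is as follows.

\begin{theo} \label{Theo: Main}
 There is a polynomial-time algorithm that, given $G$, $k$ and a rational $0 < \epsilon \le 1$ with $\Upsilon \ge C/\epsilon$,
 returns sets $K_1, \ldots, K_k$ with the following property.
 Every $\bar{\phi}_k(G)$-optimal partition $\{S_1, \ldots, S_k\}$ can be numbered so that, for $i = 1, \ldots, k$,
 \begin{align*}
  K_i \subseteq S_i \quad \mbox{and} \quad
  \mu(S_i \setminus K_i) \le (2+\epsilon) \frac{\phi(S_i)}{\lambda_{k+1}} \mu(S_i) \le \frac{2+\epsilon}{\Upsilon} \mu(S_i).
 \end{align*}
\end{theo}

We prove it at the end of this section.
It matters that the target is $\bar{\phi}_k(G)$-optimal and not merely $\phi_k(G)$-optimal.
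If two large clusters have conductance well below $\phi_k(G)$,
a node of small degree can be moved from one to the other without changing the largest conductance.

The second result concerns the whole partition.
We call an algorithm {\it error-free} on a class of graphs if, on each graph of the class,
it either returns a $\phi_k(G)$-optimal partition or returns nothing.
Put
\begin{align*}
 \tau_k = \frac{k(2k-3)}{3k-4}.
\end{align*}
Thus, $\tau_2 = 1$ and $\tau_3 = 9/5$, while $\Psi/\Upsilon$ always lies between $1$ and $k$.

\begin{theo} \label{Theo: Exact}
 There is an algorithm, with running time polynomial in $n$ and $k$,
 that is error-free on the graphs with $\Upsilon \ge C$ and has the following properties on them.
 \begin{enumerate}[{\normalfont (a)}]
  \item It returns a partition whenever $\Psi \ge \tau_k (\Upsilon + 7)$.
  \item For $k=2$, it returns a partition whenever $\Psi \ge \Upsilon + 2$.
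        This partition is the only $\bar{\phi}_2(G)$-optimal one.
 \end{enumerate}
\end{theo}

By (\ref{Exp: Difference of gaps}), the condition in part (b) says that $\beta \ge (\Upsilon+2)/(\Upsilon-2)$.
Imbalance weakens the guarantee in Theorem 1(b) of \cite{Miz19}, but here a slight imbalance makes the problem tractable.
The next theorem shows that both results are tight.

\begin{theo} \label{Theo: Hardness}
 Fix $k \ge 2$, $\Upsilon_0 > 0$ and $0 < \epsilon < 1$.
 Unless $\mathrm{P} = \mathrm{NP}$, no polynomial-time algorithm has any of the following properties
 on the graphs with $\Upsilon \ge \Upsilon_0$.
 \begin{enumerate}[{\normalfont (a)}]
  \item It returns sets $K_1, \ldots, K_k$ such that, for some $\phi_k(G)$-optimal partition and all $i$,
        we have $K_i \subseteq S_i$ and $\mu(S_i \setminus K_i) \le (2-\epsilon) \mu(S_i)/\Upsilon$.
  \item It is error-free and returns a partition whenever $\Psi \ge \tau_k (\Upsilon - 3)$.
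  \item (Case of $k=2$) \ It is error-free and returns a partition whenever $\Psi \ge \Upsilon + 2 - \epsilon$.
 \end{enumerate}
\end{theo}

Table \ref{Tab: Comparison} compares Theorem \ref{Theo: Main} with the known recovery guarantees.
Our output leaves some nodes unlabeled, as Theorem \ref{Theo: Hardness}(a) says it must.

\begin{table}[h]
 \centering
 \caption{Volume wrongly put into the $i$th output set and volume of $S_i$ missing from it,
 both as fractions of $\mu(S_i)$. Here, $\alpha$ is the approximation ratio for $k$-means.
 The bounds of \cite{Mac22} are for almost balanced clusters and hold on average over $i$.}
 \label{Tab: Comparison}
 \begin{tabular}{lccc}
  \toprule
  & Gap assumption & Wrongly included & Missing \\
  \midrule
  Mizutani \cite{Miz19} & $\Psi = \Omega(k\alpha)$ & $O(k\alpha/\Psi)$ & $O(k\alpha/\Psi)$ \\
  Macgregor and Sun \cite{Mac22} & $\Upsilon = \Omega(\alpha)$ & $O(\alpha/\Upsilon)$ & $O(\alpha/\Upsilon)$ \\
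  Sinop \cite{Sin16} & $\Upsilon = \Omega(1)$ & $O(1/\sqrt{\Upsilon})$ & $O(1/\sqrt{\Upsilon})$ \\
  \midrule
  Theorem \ref{Theo: Main} & $\Upsilon = \Omega(1/\epsilon)$ & $0$ & $(2+\epsilon)/\Upsilon$ \\
  \bottomrule
 \end{tabular}
\end{table}

Two other lines of work are close to ours.
Ling and Strohmer \cite{Lin20} and Boedihardjo et al.\ \cite{Boe21} find and certify exactly optimal normalized or ratio cuts.
Their conditions limit, at \emph{every} node, the edges that leave the cluster of that node.
The gap assumption limits only the total for each cluster,
so it allows many nodes with half of their neighbors outside.
Sun et al.\ \cite{Sun26} consider the version of $k$-way conductance in which the sets need not cover $V$.
They use minimum cuts to turn a constant-factor approximation into a $(1+\epsilon)$-approximation,
provided that the $(k+1)$-way conductance exceeds the $k$-way conductance by a factor of $\Omega(1/\epsilon)$.
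Their hypothesis is combinatorial rather than spectral,
but the gap they need grows without bound as the error tends to zero.
To our knowledge, no earlier result determines individual nodes of an optimal partition from a constant gap alone.

Theorem \ref{Theo: Main} rests on the following notion.
Fix a $\bar{\phi}_k(G)$-optimal partition $\{S_1, \ldots, S_k\}$ and a rational number $\theta$ with
\begin{align} \label{Exp: Range of theta}
 \phi_k(G) \le \theta \le \frac{\lambda}{1000}.
\end{align}
A set $U \subseteq V$ is {\it $i$-large} if $\mu(U \cap S_i) \ge \mu(S_i)/2$.
A {\it core} of $S_i$ is a set that minimizes
\begin{align*}
 g(U) = \partial(U) + 2\theta \mu(U)
\end{align*}
among the $i$-large sets.
The definition does not require a core to be a subset of $S_i$.

\begin{theo} \label{Theo: Structure}
 Every core $K$ of $S_i$ satisfies $K \subseteq S_i$ and $\phi(K) \le 4\theta$. Moreover,
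 \begin{align*}
  \mu(S_i \setminus K) \le \frac{2 \partial(S_i)}{\lambda - 10\theta}
  \quad \mbox{and} \quad
  \partial(K) \le \frac{\lambda - 6\theta}{\lambda - 10\theta} \partial(S_i).
 \end{align*}
\end{theo}

\begin{theo} \label{Theo: Computation}
 There is a procedure that takes only $G$, $\theta$ and a set $A_i$,
 solves $O(\log n)$ minimum cost flow problems, and returns a set of nodes.
 If $A_i$ is the $i$th of $k$ disjoint sets satisfying (\ref{Exp: Approximation}), the returned set is a core of $S_i$.
\end{theo}

Both theorems are proved in Section \ref{Sec: Cores}.
Let $\Theta$ be the set of fractions $a/b \le \lambda/1000$ with integers $1 \le a, b \le \mu(V)$.
It contains $\phi_k(G)$ if $\Upsilon \ge 1000$.
It can be listed in polynomial time,
because a rational number $x$ satisfies $x \le \lambda$ exactly when $\Lb - x\D$ has at most $k$ negative eigenvalues.

\begin{proof}[(Proof of Theorem \ref{Theo: Main})]
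 Let $\theta$ be the largest element of $\Theta$ that is at most $\epsilon \lambda/1000$.
 Since $\Upsilon \ge 1000/\epsilon$, the number $\phi_k(G)$ is a candidate, and so (\ref{Exp: Range of theta}) holds.
 Compute $A_1, \ldots, A_k$ by Lemma \ref{Lemm: Start},
 and let $K_i$ be the output of the procedure of Theorem \ref{Theo: Computation} on $A_i$.
 None of these steps refers to a particular optimal partition.

 Now take any $\bar{\phi}_k(G)$-optimal partition and number it so that (\ref{Exp: Approximation}) holds.
 Then $K_i$ is a core of $S_i$.
 The claim follows from Theorem \ref{Theo: Structure},
 since $\lambda - 10\theta \ge (1 - \epsilon/100) \lambda \ge 2\lambda/(2+\epsilon)$.
\end{proof}

\section{Cores} \label{Sec: Cores}

\subsection{Proof Strategy}

Theorem \ref{Theo: Structure} is proved by uncrossing.
The argument is modeled on the isolating cut lemma of Dahlhaus et al.\ \cite{Dah94} for multiterminal cuts,
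and the term $2\theta\mu(U)$ pays for the changes in volume.
In a multiterminal cut problem, one node of each part is given in advance.
We are given no such node, and this is the difficulty in Theorem \ref{Theo: Computation}.

If we knew a large subset $Z$ of a core $K$, one minimum cut computation would find a core.
We only have a set $Z$ for which $\delta = \mu(Z \setminus K)$ is small.
We inject flow at $Z$ and absorb it at all nodes, at rates proportional to the degrees.
Networks of this kind are standard in cut improvement \cite{Lan04, And08, Sun26} and expander trimming \cite{Sar19}.
However, a minimum cut may keep the wrong nodes of $Z$ on the source side,
so we use the flow instead of the cut.

Every maximum flow fills the boundary of $K$ up to a total slack of $O(\theta\delta)$.
Hence, a search that avoids the edges that are at least half full can leave $K$ through only $O(\theta\delta)$ edges.
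For a suitable maximum flow, the whole set reached outside $K$ has boundary $O(\theta\delta)$.
By Lemma \ref{Lemm: Expansion}, its volume is then $O(\theta\delta/\lambda)$, which is less than $\delta/5$.
We take the reached nodes of $A_i$ as the new $Z$.
After $O(\log n)$ rounds, the integer $\delta$ is zero.
The new $Z$ need not be a subset of the old one, and so the losses of correct nodes do not accumulate.

\subsection{Proof of Theorem \ref{Theo: Structure}}

\begin{proof}[(Proof of Theorem \ref{Theo: Structure})]
 Let $j \neq i$.
 The set $K \setminus S_j$ is $i$-large, so $g(K \setminus S_j) \ge g(K)$.
 This means that $\partial(K \setminus S_j) \ge \partial(K) + 2\theta \mu(K \cap S_j)$.
 From (\ref{Exp: Posimodular}) and $\phi(S_j) \le \theta$, we get
 \begin{align*}
  \partial(S_j \setminus K) \le \partial(S_j) - 2\theta \mu(K \cap S_j)
  \le \phi(S_j) \mu(S_j \setminus K) - \theta \mu(K \cap S_j).
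 \end{align*}
 Hence, $S_j \setminus K$ is nonempty and $\phi(S_j \setminus K) \le \phi(S_j)$,
 with strict inequality if $K$ meets $S_j$.
 The set $K \cap S_i$ is also $i$-large, so $\partial(K \cap S_i) \ge \partial(K)$.
 By (\ref{Exp: Submodular}), we have $\partial(S_i \cup K) \le \partial(S_i)$,
 and thus $\phi(S_i \cup K) \le \phi(S_i)$.
 Moving all of $K$ into $S_i$ therefore gives a $k$-way partition in which no conductance has increased.
 If $K \not\subseteq S_i$, some conductance has decreased, which contradicts $\bar{\phi}_k(G)$-optimality.
 So $K \subseteq S_i$.

 Let $X = S_i \setminus K$. From $g(K) \le g(S_i)$, we get
 \begin{align} \label{Exp: Boundary of core}
  \partial(K) \le \partial(S_i) + 2\theta \mu(X).
 \end{align}
 Since $\mu(X) \le \mu(S_i)/2 \le \mu(K)$, it follows that $\phi(K) \le 4\theta$.
 Apply Lemma \ref{Lemm: Expansion} with $q=0$ to $K$ and the sets $S_j$ with $j \neq i$.
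 Together with (\ref{Exp: Posimodular}) and (\ref{Exp: Boundary of core}), it gives
 \begin{align*}
  (\lambda - 8\theta) \mu(X) \le \partial(X) \le \partial(S_i) + \partial(K) \le 2 \partial(S_i) + 2\theta \mu(X).
 \end{align*}
 This is the bound on $\mu(X)$.
 Substituting it into (\ref{Exp: Boundary of core}) gives the bound on $\partial(K)$.
\end{proof}

\subsection{Proof of Theorem \ref{Theo: Computation}}

For $Z \subseteq V$, we form a network $\NC(Z)$ by adding a source and a sink to $G$.
There is an arc of capacity $8\theta d_v$ from the source to each $v \in Z$,
and an arc of capacity $2\theta d_v$ from each $v \in V$ to the sink.
Each edge $\{u,v\}$ of $G$ carries a flow $f(u,v) = -f(v,u)$ between $-1$ and $1$.
The cut whose source side consists of the source and $U \subseteq V$ has capacity
\begin{align*}
 c_Z(U) = g(U) + 8\theta \mu(Z \setminus U).
\end{align*}
We write $\val(f)$ for the value of a flow $f$, and define its {\it cost} to be
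\begin{align*}
 \sum_{\{u,v\} \in E} \max \{ |f(u,v)| - 1/2, \ 0 \}.
\end{align*}
Finding a maximum flow of least cost is an ordinary minimum cost flow problem:
replace each edge by two parallel edges of capacity $1/2$, with unit costs $0$ and $1$.
A {\it light path} starts with an unsaturated arc from the source
and continues along edges from $u$ to $v$ with $f(u,v) < 1/2$.
The procedure is as follows.

\begin{enumerate}[1.]
 \item Set $Z = A_i$.
 \item Repeat the following $\lceil \log_2 \mu(V) \rceil$ times.
       Find a maximum flow $f$ of least cost in $\NC(Z)$.
       Let $R$ be the set of nodes of $G$ reached by light paths.
       Replace $Z$ by $R \cap A_i$.
 \item Return a set $U$ that minimizes $c_Z(U)$.
\end{enumerate}

We first record the properties of $R$.
Property (b) below is of the kind that defines the fair cuts of Li et al.\ \cite{Li23}.
Property (d) is the reason for minimizing the cost.

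\begin{lemm} \label{Lemm: Reachable set}
 In each round of Step 2, the following hold.
 \begin{enumerate}[{\normalfont (a)}]
  \item The arcs from the source to $Z \setminus R$ are saturated.
  \item $f(u,v) \ge 1/2$ for every edge with $u \in R$ and $v \notin R$.
  \item The arcs from $R$ to the sink are saturated.
  \item $f(u,v) \le 1/2$ for every edge with $v \in R$.
 \end{enumerate}
\end{lemm}
\begin{proof}
 Parts (a) and (b) follow from the definition of $R$.
 If (c) failed, a light path could be extended to an augmenting path.

 For (d), suppose that $v \in R$ and $f(u,v) > 1/2$.
 By flow decomposition, the edge from $u$ to $v$ lies on a cycle or on a source-to-sink path
 along which the flow is positive.
 In the first case, reducing the flow around the cycle lowers the cost, a contradiction.
 In the second case, let $Q$ be the part of that path from the source to $v$, and let $P$ be a light path to $v$.
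 Obtain $f_1$ from $f$ by adding a small amount along $P$, and $f_2$ from $f$ by subtracting the same amount along $Q$.
 Both respect the capacities.
 The cost of $f_1$ is at most that of $f$, because raising a value that stays below $1/2$ adds no cost.
 The cost of $f_2$ is less than that of $f$.
 The average $(f_1 + f_2)/2$ satisfies flow conservation and has value $\val(f)$.
 By convexity, it costs less than $f$, again a contradiction.
\end{proof}

In the rest of this section, we write $S = S_i$ and fix a core $K$ of $S$.
Note that $g(K) \le g(S) \le 3\theta\mu(S)$.
By (\ref{Exp: Range of theta}) and Lemma \ref{Lemm: Expansion} with $q = 9/16$,
\begin{align} \label{Exp: Expansion}
 \partial(X) \ge 248 \, \theta \mu(X) \quad \mbox{if} \quad \mu(X \cap S_j) \le \tfrac{9}{16} \mu(S_j) \mbox{ for every } j.
\end{align}
We call $Z$ {\it admissible} if $Z \subseteq A_i$ and $\mu(S \setminus Z) \le \mu(S)/32$.
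Since $A_1, \ldots, A_k$ are disjoint, (\ref{Exp: Approximation}) shows that an admissible set satisfies
\begin{align} \label{Exp: Admissible}
 \mu(Z \setminus S) \le \tfrac{1}{64} \mu(S) \quad \mbox{and} \quad
 \mu(Z \cap S_j) \le \mu(S_j \setminus A_j) \le \tfrac{1}{64} \mu(S_j) \ \mbox{ for } j \neq i.
\end{align}

\begin{lemm} \label{Lemm: Value}
 Let $Z$ be admissible. Then $c_Z(U) > g(K)$ for every $U$ that is not $i$-large,
 and a maximum flow $f$ in $\NC(Z)$ satisfies $g(K) \le \val(f) \le \frac{25}{8} \theta \mu(S)$.
\end{lemm}
\begin{proof}
 If $U$ is not $i$-large, then $\mu(Z \setminus U) \ge \mu(S \setminus U) - \mu(S \setminus Z) > \frac{15}{32} \mu(S)$.
 Hence, $c_Z(U) > \frac{15}{4} \theta \mu(S) > g(K)$.
 If $U$ is $i$-large, then $c_Z(U) \ge g(U) \ge g(K)$.
 The lower bound on $\val(f)$ thus follows from the max-flow min-cut theorem.
 By (\ref{Exp: Admissible}), we have $\val(f) \le c_Z(S) \le (3 + \frac{1}{8}) \theta \mu(S)$.
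\end{proof}

\begin{lemm} \label{Lemm: One round}
 If $Z$ is admissible at the start of a round, then $R \cap A_i$ is admissible and
 \begin{align*}
  \mu(R \setminus K) \le \frac{1}{5} \mu(Z \setminus K).
 \end{align*}
\end{lemm}
\begin{proof}
 \fbox{Admissibility} \
 Let $W = S \setminus R$.
 Lemma \ref{Lemm: Reachable set}(a) gives $8\theta \mu(Z \setminus R) \le \val(f)$.
 Hence, $\mu(W) \le (\frac{25}{64} + \frac{1}{32}) \mu(S) < \frac{9}{16} \mu(S)$, and (\ref{Exp: Expansion}) applies to $W$.
 At most $\val(f)$ units of flow enter $R$ from the source.
 By flow conservation and Lemma \ref{Lemm: Reachable set}(b) and (c),
 \begin{align*}
  \tfrac{1}{2} \partial(R) + 2\theta \mu(R) \le \val(f) \le \tfrac{25}{8} \theta \mu(S).
 \end{align*}
 Since $\mu(R) \ge \mu(S) - \mu(W)$, we get $\partial(R) \le \frac{9}{4} \theta \mu(S) + 4\theta \mu(W)$.
 Then, by (\ref{Exp: Posimodular}),
 \begin{align*}
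  248 \, \theta \mu(W) \le \partial(W) \le \partial(S) + \partial(R) \le \tfrac{13}{4} \theta \mu(S) + 4\theta \mu(W).
 \end{align*}
 So $\mu(W) \le \frac{13}{976} \mu(S) < \frac{1}{64} \mu(S)$.
 As $\mu(S \setminus A_i) \le \frac{1}{64} \mu(S)$, the set $R \cap A_i$ is admissible.

 \fbox{Contraction} \
 Let $\delta = \mu(Z \setminus K)$ and $X = R \setminus K$.
 The source sends at least $\val(f) - 8\theta\delta \ge g(K) - 8\theta\delta$ units directly to $K$,
 and $K$ sends at most $2\theta\mu(K)$ units directly to the sink.
 The net flow on the edges leaving $K$ is therefore at least $\partial(K) - 8\theta\delta$. That is,
 \begin{align} \label{Exp: Slack}
  \sum_{\{u,v\} \in E, \ u \in K, \ v \notin K} (1 - f(u,v)) \le 8\theta\delta.
 \end{align}
 Let $a = |E(K,X)|$ and $b = |E(X, V \setminus (K \cup R))|$, so that $\partial(X) = a + b$.
 All terms in (\ref{Exp: Slack}) are nonnegative.
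 By Lemma \ref{Lemm: Reachable set}(d), those with $v \in X$ are at least $1/2$.
 Hence, $a \le 16\theta\delta$.
 The set $X$ receives at most $8\theta\delta$ units from the source and a net amount of at most $a/2$ from $K$.
 By Lemma \ref{Lemm: Reachable set}(b), it sends at least $b/2$ units along its other boundary edges.
 Thus, $b \le a + 16\theta\delta$, and
 \begin{align} \label{Exp: Boundary of X}
  \partial(X) \le 48 \, \theta\delta.
 \end{align}

 It remains to check that (\ref{Exp: Expansion}) applies to $X$.
 We have $\mu(X \cap S) \le \mu(S)/2$, since $K$ is $i$-large.
 For $j \neq i$, the flow from $S_j$ to the sink comes from the source or across the boundary of $S_j$.
 Lemma \ref{Lemm: Reachable set}(c) and (\ref{Exp: Admissible}) give
 \begin{align*}
  2\theta \mu(R \cap S_j) \le 8\theta \mu(Z \cap S_j) + \partial(S_j) \le \tfrac{9}{8} \theta \mu(S_j),
 \end{align*}
 so $\mu(X \cap S_j) \le \frac{9}{16} \mu(S_j)$.
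 Now (\ref{Exp: Expansion}) and (\ref{Exp: Boundary of X}) yield $\mu(X) \le \frac{48}{248} \delta \le \delta/5$.
\end{proof}

\begin{proof}[(Proof of Theorem \ref{Theo: Computation})]
 The set $A_i$ is admissible.
 By Lemma \ref{Lemm: One round}, the set $Z$ stays admissible, and after Step 2 we have $\mu(Z \setminus K) < 1$.
 Hence, $Z \subseteq K$ and $c_Z(K) = g(K)$.
 The returned set $U$ then satisfies $g(U) \le c_Z(U) \le g(K)$.
 It is $i$-large by Lemma \ref{Lemm: Value}, and so it is a core.
\end{proof}

\section{Proof of Theorem \ref{Theo: Exact}} \label{Sec: Exact}

For disjoint nonempty sets $K_1, \ldots, K_k$, let $\IC_\ell$ be the family of sets
that contain $K_\ell$ and are disjoint from every other $K_j$.
Let $t$ be the least conductance of a member of $\IC_\ell$.
The function $\partial(U) - t\mu(U)$ is nonnegative on $\IC_\ell$,
so by (\ref{Exp: Submodular}) its zeros are closed under intersection.
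Hence, there is a unique smallest member of conductance $t$, which we denote by $B_\ell$.
It can be found in polynomial time, as in \cite{Lan04}.
Indeed, there are polynomially many candidates for $t$,
and minimizing $\partial(U) + t \mu(V \setminus U)$ over $\IC_\ell$ is a minimum cut problem.

The next lemma shows that each cluster, taken by itself, can be matched with no loss in conductance.

\begin{lemm} \label{Lemm: Best extension}
 Suppose that (\ref{Exp: Range of theta}) holds and that $K_j$ is a core of $S_j$ for every $j$. Then
 \begin{align*}
  \phi(B_\ell) \le \phi(S_\ell), \qquad
  \mu(B_\ell \setminus S_\ell) \le \frac{2\partial(S_\ell)}{\lambda - 10\theta}, \qquad
  \partial(B_\ell) \le \frac{\lambda - 6\theta}{\lambda - 10\theta} \partial(S_\ell).
 \end{align*}
\end{lemm}
\begin{proof}
 Theorem \ref{Theo: Structure} shows that $S_\ell \in \IC_\ell$, which gives the first inequality.
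 Let $X = B_\ell \setminus S_\ell$.
 Then $\partial(B_\ell) \le \phi(S_\ell) \mu(B_\ell) \le \partial(S_\ell) + \theta \mu(X)$.
 The set $X$ is disjoint from all of the cores, and these have conductance at most $4\theta$.
 By Lemma \ref{Lemm: Expansion} and (\ref{Exp: Posimodular}),
 \begin{align*}
  (\lambda - 8\theta) \mu(X) \le \partial(X) \le \partial(S_\ell) + \partial(B_\ell) \le 2\partial(S_\ell) + \theta \mu(X).
 \end{align*}
 The other two inequalities follow.
\end{proof}

The algorithm computes $A_1, \ldots, A_k$ by Lemma \ref{Lemm: Start},
and then performs the following steps for each $\theta \in \Theta$.
If no partition is accepted, it returns nothing.
\begin{enumerate}[1.]
 \item Run the procedure of Theorem \ref{Theo: Computation} on each $A_i$ to obtain $K_i$.
       Skip this $\theta$ unless $K_1, \ldots, K_k$ are disjoint and nonempty.
       Compute $B_1, \ldots, B_k$.
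 \item For each pair $\ell \neq j$, form the partition that consists of $B_\ell$,
       the sets $K_i$ with $i \neq \ell, j$, and the set $P_j \supseteq K_j$ of all remaining nodes.
       Accept and return it if all of its parts have conductance at most $\min \{\theta, \phi(B_\ell)\}$.
\end{enumerate}

\begin{proof}[(Proof of Theorem \ref{Theo: Exact})]
 Write $\phi^* = \phi_k(G)$.
 Let $\{S_1, \ldots, S_k\}$ be any $\bar{\phi}_k(G)$-optimal partition, numbered as in (\ref{Exp: Approximation}).
 Suppose that a partition is accepted.
 Then $\phi^* \le \theta$, so (\ref{Exp: Range of theta}) holds and the sets $K_i$ are cores.
 By Lemma \ref{Lemm: Best extension}, every part has conductance at most $\phi(B_\ell) \le \phi(S_\ell) \le \phi^*$.
 Hence, the algorithm is error-free.

 To show that some partition is accepted, we consider $\theta = \phi^*$
 and assume without loss of generality that $\phi(S_1) = \phi^*$.
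 Theorem \ref{Theo: Structure} and Lemma \ref{Lemm: Best extension} then give
 \begin{align} \label{Exp: Bounds at optimum}
  \mu(K_i) \ge \frac{\Upsilon - 12}{\Upsilon - 10} \mu(S_i), \qquad
  \partial(K_i) \le \frac{\Upsilon - 6}{\Upsilon - 10} \partial(S_i), \qquad
  \partial(B_1) \le \frac{\Upsilon - 6}{\Upsilon - 10} \partial(S_1).
 \end{align}

 \fbox{Part (a)} \
 Put $\rho = (k-1)/(2k-3) \le 1$, so that $\tau_k = k/(1+\rho)$.
 Put $\phi' = \lambda/(\Upsilon+7)$, which is less than $\phi^*$.
 The hypothesis says that $\sum_{i=1}^k \phi(S_i) = k\lambda/\Psi \le (1+\rho) \phi'$. Therefore,
 \begin{align} \label{Exp: Other clusters}
  \sum_{i=2}^{k} \phi(S_i) \le \rho \phi'.
 \end{align}
 Let $w_i = \partial(S_i)$ and $w = w_2 + \cdots + w_k$.
 Every edge leaving $S_1$ enters another cluster, so $w \ge w_1 > 0$.
 Choose $j \ge 2$ to minimize $(2w - w_j)/\mu(S_j)$, and let $\kappa$ be the minimum.
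 The function $x/(2-x)$ is convex on $[0,1]$, and hence
 \begin{align*}
  \sum_{i=2}^{k} \phi(S_i) \ge \kappa \sum_{i=2}^{k} \frac{w_i/w}{2 - w_i/w} \ge \frac{\kappa}{2 - 1/(k-1)} = \kappa \rho.
 \end{align*}
 By (\ref{Exp: Other clusters}), we have $\kappa \le \phi'$ and $\phi(S_i) \le \phi'$ for all $i \ge 2$.

 Consider the partition formed for $\ell = 1$ and this $j$. From (\ref{Exp: Bounds at optimum}),
 \begin{align*}
  \partial(P_j) \le \partial(B_1) + \sum_{i \neq 1, j} \partial(K_i) \le \frac{\Upsilon - 6}{\Upsilon - 10} (2w - w_j),
 \end{align*}
 and $\mu(P_j) \ge \mu(K_j)$. So every part other than $B_1$ has conductance at most
 \begin{align*}
  \frac{\Upsilon - 6}{\Upsilon - 12} \phi' = \frac{\Upsilon^2 - 6\Upsilon}{\Upsilon^2 - 5\Upsilon - 84} \phi^* < \phi^*.
 \end{align*}
 The definition of $\phi^*$ now forces $\phi(B_1) \ge \phi^*$.
 Thus, $\phi(B_1) = \phi^* = \theta$, and the partition is accepted.

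 \fbox{Part (b)} \
 Let $\mu(S_1) = s\mu(V)$.
 By (\ref{Exp: Difference of gaps}), the hypothesis is $(1-2s)\Upsilon \ge 2$; in particular, $s < 1/2$.
 It suffices to show that $\phi(B_1) = \phi^*$.
 Indeed, we then have $B_1 \subseteq S_1$, so $V \setminus B_1$ has the larger volume and $\{B_1, V \setminus B_1\}$ is accepted.

 Suppose instead that $\phi(B_1) < \phi^*$.
 The function $\psi(U) = \partial(U) - \phi^* \mu(U)$ is nonnegative on sets of volume at most $\mu(V)/2$.
 By (\ref{Exp: Submodular}), the set $B = B_1 \cup S_1$ satisfies
 \begin{align*}
  \psi(B) \le \psi(B_1) + \psi(S_1) - \psi(B_1 \cap S_1) < 0.
 \end{align*}
 Let $Y = V \setminus B$ and $\mu(Y) = y\mu(V)$.
 Then $y < 1/2$ and $\partial(Y) < \phi^* (1-y) \mu(V)$.
 Since $Y \supseteq K_2$, (\ref{Exp: Bounds at optimum}) gives $y \ge 0.99(1-s)$.
 Hence, both $s$ and $y$ lie strictly between $0.49$ and $0.5$.

 The sets $S_1$, $Y$ and $B \setminus S_1$ are nonempty,
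 so the vectors $\x = a \one_{S_1} + b \one_{Y} + c \one_V$ form a three-dimensional subspace. Put
 \begin{align*}
  \sigma = s(1-s) a^2 + y(1-y) b^2 - 2syab \quad \mbox{and} \quad \omega = s a^2 + (1-y) b^2.
 \end{align*}
 Minimizing over $c$ shows that $\|\x\|_D^2 \ge \sigma \mu(V)$. Also,
 \begin{align*}
  \EC(\x) = a^2 \partial(S_1) + b^2 \partial(Y) - 2ab \, |E(S_1, Y)|.
 \end{align*}
 We claim that $\EC(\x)/\|\x\|_D^2 < 2\phi^*/(1-2s)$ for every nonzero $\x$ in the subspace.
 This is clear if $a = b = 0$, so assume otherwise.
 If $ab < 0$, then $\sigma \ge y\omega$, and $\EC(\x) \le 2\phi^* \omega \mu(V)$ by (\ref{Exp: Step functions}).
 The claim follows from $y > 1-2s$.
 If $ab \ge 0$, then $\EC(\x) \le \phi^* \omega \mu(V)$, and it suffices to show that
 \begin{align*}
  2\sigma - (1-2s)\omega = s a^2 - 4syab + (1-y)(2y + 2s - 1) b^2
 \end{align*}
 is positive. This quadratic form is positive definite, since $s > 0$ and its determinant is
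 \begin{align*}
  s(1-y)(2y+2s-1) - 4s^2y^2 = s(1-2y) \bigl( 2s(1+y) - (1-y) \bigr) > 0.
 \end{align*}
 This proves the claim.
 It gives $\lambda_3 < 2\phi^*/(1-2s)$, which contradicts $(1-2s)\Upsilon \ge 2$.

 Finally, let $\{B_\ell, V \setminus B_\ell\}$ be the partition that the algorithm returns, for whichever $\theta$.
 The first paragraph of the proof shows that $\phi(B_\ell) = \phi(S_\ell) = \phi^*$, and so $B_\ell \subseteq S_\ell$.
 The conductances of a set $U$ and its complement add up to $\phi(U) \mu(V)/\mu(V \setminus U)$.
 If $B_\ell \neq S_\ell$, the returned partition would have a smaller average conductance than $\{S_1, S_2\}$.
 Hence, the two partitions are equal.
\end{proof}

\section{Proof of Theorem \ref{Theo: Hardness}} \label{Sec: Hardness}

We reduce from minimum bisection, which is NP-complete \cite{Gar76}.
An instance is a graph $H$ with an even number $r$ of nodes and an integer $0 \le b \le r^2/4$.
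Let $c(T)$ be the number of edges of $H$ that leave $T$.
The instance is {\it positive} if $c(T) \le b$ for some $T$ with $|T| = r/2$, and {\it negative} otherwise.

We first build a {\it template}, which is a graph with edge weights $w$ and node masses $m$.
In a template, $\partial(S)$ is the weight of the edges leaving $S$, and the conductance of $S$ is $\partial(S)/m(S)$.
Let $p \le 1/100$ be a constant such that $1/p$ is a positive integer, and put
\begin{align*}
 \nu = \frac{p^2}{r}, \qquad \xi = \frac{p^3}{r^3}, \qquad \zeta = \xi \Bigl( b + \frac{1}{2} \Bigr).
\end{align*}
Note that $\zeta < p\nu \le p^3/2$.
The nodes of the template are those of $H$, {\it terminals} $t_1, \ldots, t_k$, and one more node $z$.
Each node of $H$ has mass $\nu$ and is joined to both $t_1$ and $t_2$ by edges of weight $\nu$.
Each edge of $H$ has weight $\xi$.
Table \ref{Tab: Templates} gives the remaining data for two templates, together with an index $h \in \{1,2\}$.

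\begin{table}[h]
 \centering
 \caption{The two templates. Here, $3 \le j \le k$.}
 \label{Tab: Templates}
 \begin{tabular}{lcc}
  \toprule
  & Template I ($k \ge 2$) & Template II ($k \ge 3$) \\
  \midrule
  $m(t_1)$ & $1 - 2p - p^2/2$ & $k - 1 - p^2$ \\
  $m(t_2)$ & $1 - p^2/2$ & $2k - 3 - p - p^2$ \\
  $m(t_j)$ & $\nu$ & $2k - 3 - 2p - p^2$ \\
  $m(z)$ & $2p$ & $p$ \\
  \midrule
  $w(z,t_1)$ & $p - 3p^2 + p^3/2$ & $(k-1)p - p^2 - p^3/2 - \zeta$ \\
  $w(z,t_2)$ & $p - p^2 - \zeta$ & $p$ \\
  $w(z,t_j)$ & $0$ & $p$ \\
  \midrule
  $h$ & $2$ & $1$ \\
  \bottomrule
 \end{tabular}
\end{table}

In both templates, each terminal by itself has conductance at most $2p$, and each other node $u$ satisfies
\begin{align} \label{Exp: Attachment}
 \sum_{i=1}^{k} w(u,t_i) \ge (1-2p) \, m(u).
\end{align}
The {\it default partition} puts $t_i$ in $S_i$, the node $z$ in $S_h$, and all nodes of $H$ in $S_1$.
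A $k$-way partition of a template is {\it optimal} if it minimizes the largest conductance.

\begin{lemm} \label{Lemm: Template}
 If the instance is negative, the default partition is the only optimal one, and its largest conductance is $p$.
 If the instance is positive, every optimal partition has largest conductance less than $p$,
 separates the terminals, splits $H$ evenly between the parts of $t_1$ and $t_2$, and puts $z$ with $t_{3-h}$.
\end{lemm}
\begin{proof}
 By (\ref{Exp: Attachment}), a part with no terminal has conductance greater than $p$.
 So it suffices to consider partitions with $t_i \in S_i$ for all $i$.
 Let $T_i$ be the set of nodes of $H$ in $S_i$, and let $\psi(S) = \partial(S) - p \, m(S)$.
 For $i = 1, 2$, the edges that touch $H$ contribute $p^2 + \xi c(T_i)$ to $\partial(S_i)$,
 and the nodes of $H$ contribute $\nu |T_i|$ to $m(S_i)$.
 Adding the entries of Table \ref{Tab: Templates}, we find in both templates that
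 \begin{align}
  \psi(S_1) & = \xi c(T_1) + p\nu (r - |T_1|) && \mbox{if } z \in S_h, \label{Exp: Home} \\
  \psi(S_i) & = \xi c(T_i) - \zeta + p\nu (r/2 - |T_i|) \ \mbox{ for } i = 1, 2 && \mbox{if } z \in S_{3-h}. \label{Exp: Away}
 \end{align}
 If $z \in S_j$ with $j \ge 3$, then $\psi(S_j) > 0$.
 In Template I, this follows from $\partial(S_j) \ge (1-2p)(m(S_j) - \nu)$ and $m(S_j) \ge 2\nu$.
 In Template II, the table gives $\psi(S_j) \ge p^3/2 - \zeta + (2-p) \nu |T_j|$.

 By (\ref{Exp: Home}), a partition with $z \in S_h$ has $\psi(S_1) \ge 0$, with equality only for the default partition.
 The other parts of the default partition have conductance less than $p$.
 In Template I, $S_2$ has the same boundary as $S_1$ and a larger mass, and the other parts have no boundary.
 In Template II, the conductances are $(p+p^2)/m(t_2)$ and $p/m(t_j)$.

 Now let $z \in S_{3-h}$.
 Since $\zeta < p\nu$, (\ref{Exp: Away}) shows that $\psi(S_i) \le 0$ requires $|T_i| \ge r/2$.
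 Hence, $\psi(S_1)$ and $\psi(S_2)$ are both nonpositive if and only if $|T_1| = |T_2| = r/2$ and $c(T_1) \le b$.
 In that case both are negative, and the other parts are single terminals of conductance less than $p$.
\end{proof}

Next, we turn a template into an unweighted graph by replacing each node with a large dense block.

\begin{lemm} \label{Lemm: Realization}
 From either template, one can construct in polynomial time a number $M$ and a graph $G$
 whose node set is divided into blocks $Q_u$, one for each node $u$ of the template, with the following properties.
 \begin{enumerate}[{\normalfont (a)}]
  \item The volumes of the blocks are proportional to the masses.
        The conductance of a union of blocks is $1/M$ times the corresponding conductance in the template.
  \item No $\phi_k(G)$-optimal partition splits a block.
  \item $1 - 3p \le M\lambda \le 3$.
 \end{enumerate}
\end{lemm}
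\begin{proof}
 Multiply all weights and masses by $4/\xi$.
 They become even integers, and no conductance changes.
 Let $N$ be their sum, which is polynomial in $r$ and at least $1/p$, and let $M = N^6$.
 Let $w(u)$ be the total weight of the edges at $u$.
 We give $Q_u$ exactly $(M m(u) - w(u))/2$ edges.
 To do so, take the smallest complete graph with at least this many edges, say on $n_u$ nodes,
 and delete the surplus along a path; the surplus is less than $n_u - 1$.
 We have $n_u^2 \ge M m(u) - w(u) \ge M$, so $n_u \ge N^3$.
 Then join $Q_u$ to $Q_{u'}$ by $w(u,u')$ edges, in such a way that all edges between blocks form a matching.
 The volume of $Q_u$ is $M m(u)$, and (a) holds.

 Write $\EC = \Ein + \Eout$ for the contributions of the edges inside and between the blocks.
 Write a vector as $\x = \bar{\x} + \y$, where $\bar{\x}$ is constant on each block and $\y$ sums to zero on each block.
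 The Laplacian of a path has norm at most $4$, and $n_u - 4 \ge n_u/2$. Hence,
 \begin{align} \label{Exp: Inside blocks}
  \Ein(\x) \ge \sum_{u} \frac{n_u}{2} \sum_{v \in Q_u} y_v^2.
 \end{align}
 If a set splits a block, (\ref{Exp: Inside blocks}) applied to its indicator shows that at least $N^3/4$ edges leave it.
 Since $\mu(V) \le MN$, its conductance exceeds $p/M$.
 The default partition gives $\phi_k(G) \le p/M$, which proves (b).

 The union of the blocks of $H$ has conductance $2/M$.
 Lemma \ref{Lemm: Expansion}, applied to this set and the terminal blocks with $q=0$, gives $M\lambda \le 2 + 4p \le 3$.
 For the lower bound, choose $\x \neq \bm{0}$ in the span of $\D^{-1/2}\f_1, \ldots, \D^{-1/2}\f_{k+1}$
 such that $\bar{\x}$ vanishes on the $k$ terminal blocks.
 Then $\EC(\x) \le \lambda \|\x\|_D^2$, and (\ref{Exp: Attachment}) gives $M \EC(\bar{\x}) \ge (1-2p) \|\bar{\x}\|_D^2$.
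 The degrees in $Q_u$ are at most $n_u$, so (\ref{Exp: Inside blocks}) gives
 $\|\y\|_D^2 \le 2\EC(\x) \le 6 N^{-6} \|\x\|_D^2$.
 Thus, $\|\bar{\x}\|_D \ge (1 - 3N^{-3}) \|\x\|_D$.
 Since the edges between blocks form a matching, $\Eout(\y) \le 2 \sum_v y_v^2 \le 4 N^{-3} \Ein(\x)$. Therefore,
 \begin{align*}
  \EC(\bar{\x}) = \Eout(\bar{\x}) \le \Bigl( \sqrt{\Eout(\x)} + 2N^{-3/2} \sqrt{\Ein(\x)} \Bigr)^2 \le (1 + 4N^{-3}) \EC(\x).
 \end{align*}
 Combining these bounds, we obtain $M\lambda \ge (1-2p)(1 - 3N^{-3})^2/(1 + 4N^{-3}) \ge 1 - 3p$.
\end{proof}

\begin{proof}[(Proof of Theorem \ref{Theo: Hardness})]
 By Lemma \ref{Lemm: Realization}, the $\phi_k(G)$-optimal partitions of $G$ correspond to
 the optimal partitions of the template, which are described in Lemma \ref{Lemm: Template}.
 Moreover, $\Upsilon \ge (1-3p)/p$ for all instances, and $\Upsilon \le 3/p$ for negative ones.
 Choose $p \le \epsilon/20$ so small that $(1-3p)/p \ge \Upsilon_0$.
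 Below, masses have their values from Table \ref{Tab: Templates}.

 \fbox{Part (a)} \
 Use Template I.
 In an optimal partition, the part $S_i$ that contains $z$ has mass at most $1+2p$.
 Both $z$ and the terminal in this part have mass at least $2p$.
 The set $S_i \setminus K_i$ corresponds to a mass of at most
 \begin{align*}
  \frac{(2-\epsilon) \, p \, (1+2p)}{1-3p} < 2p.
 \end{align*}
 So exactly one of the returned sets meets $Q_z$, and it meets exactly one terminal block.
 The instance is negative if and only if this is the block of $t_h$.

 \fbox{Parts (b) and (c)} \
 It suffices to show that negative instances satisfy the stated condition on $\Psi$.
 Indeed, an error-free algorithm then returns the default partition on every negative instance,
 and it cannot return that partition on a positive one.

 For $k=2$, use Template I.
 The total mass is $2$, and the smaller part of the default partition has mass $1 - 2p + p^2/2$.
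 By (\ref{Exp: Difference of gaps}),
 \begin{align*}
  \Psi - \Upsilon = (2p - p^2/2) \Upsilon \ge (2 - p/2)(1-3p) \ge 2 - \epsilon.
 \end{align*}
 This proves (c), and also (b) for $k=2$.

 For $k \ge 3$, use Template II, and let $\rho = (k-1)/(2k-3) \le 1$ as before.
 The conductances of the default partition give
 \begin{align*}
  \frac{k\Upsilon}{\Psi} = 1 + \frac{1+p}{m(t_2)} + \frac{k-2}{m(t_3)}
  \le 1 + \frac{k-1+p}{2k-3-3p} \le 1 + \rho \, \frac{1 + p/2}{1-p} \le 1 + \rho(1+2p) \le (1+\rho)(1+p).
 \end{align*}
 Hence, $\Psi \ge \tau_k \Upsilon/(1+p) \ge \tau_k (\Upsilon - p\Upsilon) \ge \tau_k (\Upsilon - 3)$.
\end{proof}

\section{Concluding Remarks}

We showed that a constant gap is enough to locate, with no error, almost all of every cluster of a $\bar{\phi}_k(G)$-optimal partition.
The computational difficulty is confined to about a $2/\Upsilon$ fraction of the volume,
and in the worst case it occupies that much.
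For example, if $G$ is regular and $\Upsilon \ge C$, at most $3n/\Upsilon$ nodes remain unlabeled,
and exhaustive search over them finds every $\bar{\phi}_k(G)$-optimal partition in time $k^{3n/\Upsilon} n^{O(1)}$.

The proof of Theorem \ref{Theo: Main} uses only two properties of the partition.
Its conductances are at most $\epsilon\lambda/C$,
and no other partition lowers one of them without raising another.
If $\Psi \ge Ck/\epsilon$, both hold for every partition that minimizes the normalized cut $\sum_i \phi(S_i)$ of Shi and Malik,
since this sum is at most $k\lambda/\Psi$.
The same sets $K_i$ then lie inside the clusters of every minimum normalized cut.

Several questions remain.
We made no attempt to optimize $C$, and we do not know the smallest gap at which error-free labels can be found.
For $k \ge 3$, Theorems \ref{Theo: Exact} and \ref{Theo: Hardness} place the threshold for $\Psi/\tau_k - \Upsilon$
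between $-3$ and $7$ without determining it.
Finally, parts (b) and (c) of Theorem \ref{Theo: Hardness} concern error-free algorithms.
They leave open whether a lower threshold can be reached by an algorithm
that may return a wrong partition when the condition on $\Psi$ fails.

\end{document}
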